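# One Message per User Suffices for Near-Optimal Private Hierarchical Clustering in Federated Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a federated social network, every contact list stays on its owner's device. A provider who wants a hierarchical cluster tree of the network cannot be trusted with these lists, and cannot count on reaching a user twice. We show that the two restrictions together cost only polylogarithmic factors in additive error. In our protocol, users appear in random order, read the earlier messages, and send a single message that satisfies pure $\epsilon$-edge local differential privacy. On every simple graph with $n$ vertices, the resulting tree has Dasgupta cost $O(\sqrt{\log n})\cdot\mathrm{OPT}+\tilde O(n^2/\epsilon)$ and is found in polynomial time. With unbounded computation, the ratio is $1+\gamma$ for any constant $\gamma>0$. Even a trusted curator must incur additive error $\Omega(n^2/\epsilon)$. The best previous local bound known to us is $\tilde O(n^{2.5}/\epsilon)$, with any number of messages. The protocol also releases a synthetic graph that preserves all cuts up to a factor $1\pm\gamma$ and additive error $\tilde O(n/\epsilon)$.

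## 1 Introduction

Services such as social recommendation need to know which users belong to the community around a target user, at several granularities. A hierarchical cluster tree (HCT) answers all these queries with one object. In a federated network, the provider must learn this tree without seeing anybody's contacts.

Kolluri, Baluta and Saxena [1] introduced this problem and identified two requirements. Each user should have local differential privacy (LDP), and no user should have to stay available throughout an iterative search. Their algorithm, PrivaCT, meets both by collecting one noisy degree vector per user. However, its utility bound compares the output with the best tree for the noiseless *degree vectors*. It gives no guarantee about how well the tree clusters the *network*.

Guarantees for the network itself have since been proved with a trusted curator. Additive error $\Omega(n^2/\epsilon)$ in Dasgupta's cost is unavoidable [3], and $\tilde O(n^2)$ was recently reached in polynomial time under approximate privacy [4]. In the local model, randomized response gives $\tilde O(n^{2.5}/\epsilon)$. That exceeds the cost of every tree when the average degree is below $\sqrt n$. This leaves a basic question: *can an untrusted provider who hears from each user once cluster as well as a trusted curator?*

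We show that it can, up to polylogarithmic factors in the additive error, provided that users can read the messages sent before theirs. Our contributions are:

- ***Conceptual:*** One locally private message per user suffices to nearly match the centralized lower bound, with no assumption on the graph (Theorem 2).
- ***Technical:*** We run a long adaptive computation while hearing from only a small sample of fresh users at each step. Only $\tilde O(n/\epsilon)$ contacts are lost because their owners spoke too early (Section 4).
- ***End application:*** The same messages give a synthetic graph that preserves all cuts (Theorem 1). The provider can use it to evaluate any proposed communities at any granularity (Section 6).

## 2 Motivation & Problem

### 2.1 Motivating Example

Suppose the network consists of disjoint communities of unknown sizes, and every user has about $n^{0.1}$ contacts. Every tree has cost $O(n^{2.1})$, so an additive error of $n^{2.5}$ permits any output at all. In contrast, Theorem 1 yields a synthetic graph whose connected components each lie inside one community. These components contain all but an $\tilde O(n^{-0.1}/\epsilon)$ fraction of the contacts.

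### 2.2 Problem Setup

The network is a simple undirected graph $G=(V,E)$ with $n$ public vertices. User $u$ knows only her neighbors. Users follow the protocol, and the authority is untrusted.

**Definition 1 (One-message protocol).** The users are divided into a sequence of batches, independently of $G$. When her batch is called, a user reads a public *board* holding the messages of earlier batches. She posts one message and leaves. The protocol is *$\epsilon$-edge LDP* if, for every user and every content of the board, changing one bit of her adjacency list changes the probability of any set of messages by a factor of at most $e^\epsilon$.

This is the sequentially interactive model of [9], applied to adjacency lists. An edge has two owners, so the whole board is $2\epsilon$-edge differentially private.

We write $\mathrm{cut}_G(S)$ for the weight of the edges leaving $S$, and $L_G$ for the Laplacian. Running times are in the real RAM model.

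## 3 Hierarchical Cluster Trees

An HCT is a rooted binary tree $T$ with leaf set $V$. Let $T[u\vee v]$ be the smallest subtree containing $u$ and $v$.

**Definition 2 (Dasgupta's cost [2]).** For a graph $G$ with edge weights $w$,
$$\mathcal C_G(T)=\sum_{uv\in E}w(u,v)\,|\mathrm{leaves}(T[u\vee v])|,\qquad \mathrm{OPT}=\min_T\mathcal C_G(T).$$

The contacts themselves are the similarities here. A tree is cheap when most contacts lie inside small communities.

### 3.1 Learning an HCT in the Centralized Setup

The cost is a nonnegative combination of cuts. A curator can therefore release a private graph with nearly the same cuts as $G$, and then cluster it non-privately [3, 4]. We take the same route.

### 3.2 Challenges: from a Curator to One Message

The centralized algorithms revisit the graph many times. With i.i.d. data, one can often give each iteration its own group of users. In a network this fails, because every user must be placed in the tree. An early speaker does not yet know which communities exist, so she cannot report which one she belongs to. If polylogarithmically many iterations use equal groups, giving up on the first group alone can lose $|E|/\mathrm{polylog}\,n$ contacts.

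## 4 Our Solution

### 4.1 Key Insights

**Users can compute without speaking.** Suppose a random sample of users posts its current values. Every other user can then take a noisy step of power iteration from her sampled neighbors, and keep the result until her own turn. She need not be online meanwhile, since she can replay all steps from the board.

**The sampling rate can grow as edges are accounted for.** When at most $nd$ edges remain, a sampling rate of $\tilde O(1/(\epsilon d))$ suffices to account for half of them. Sampled users give up only their *remaining* edges. These number $\tilde O(n/\epsilon)$ for every $d$.

**Repeated clustering removes additive error.** One pass gives clusters that are well connected up to an additive error. Repeating it inside those clusters halves the error. On the final clusters, an additive spectral approximation becomes a multiplicative cut approximation.

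### 4.2 Batches, Records and Kernels

Let $0<\epsilon\le1$ and $0<\gamma\le1/2$, with $1/\gamma$ an integer without loss of generality. For a large integer constant $C_0$, set
$$q=\lceil\log_2n\rceil,\quad \ell=C_0q,\quad \delta=\ell^{-3},\quad\kappa=\ell^3,\quad \beta=\gamma\ell^{-30},\quad \nu=\beta^4,\quad \epsilon_0=\epsilon\nu^5 .$$

The protocol has *stages* $d=n,n/2,n/4,\dots$, which continue while $d\ge\nu^{-10}/\epsilon$. A user is *silent* until she has spoken. In stage $d$, a batch contains each silent user independently with probability
$$p=\frac1{\epsilon_0\nu^3d}\le\nu^2 .$$
Some batches are restricted to one side of a fixed public bipartition. Unless stated otherwise, graphs, clusters and matrices are restricted to the currently silent users.

Each user keeps a growing *record*, which she posts when called. It holds her identifier, some random signs, her answers to queries, and values derived from these and the board. She accesses her contacts only through two kinds of query:

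1. A sum $\sum_{v:uv\in E}c_v+\mathrm{Lap}(b/\epsilon_0)$, where $b$ and the coefficients $|c_v|\le b$ are determined by her record and the board.
2. A degree vector: her numbers of neighbors in disjoint bins, determined in the same way, each with $\mathrm{Lap}(1/\epsilon_0)$ noise. She records only the largest entry and its bin.

A *kernel* is a function of pairs $(u,v)$ that is computable from the board and the current records of $u$ and $v$. User $u$ can evaluate it as soon as $v$ speaks. She *estimates* a sum over silent users by summing over the next batch and dividing by $p$. If the sum involves her contacts, she uses a query.

A *selected graph* $F$ consists of the edges of $G$ on which a given symmetric $0/1$ kernel equals $1$. The subroutines below take such an $F$, with adjacency matrix $A$, and recorded weights $\mu_u$ satisfying
$$\max(d,\deg_F u)\le\mu_u\le6n,\qquad \textstyle\sum_u\mu_u\le9nd. \tag{1}$$
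For a matrix $D$, let $[D]$ have entries $D(u,v)/\sqrt{\mu_u\mu_v}$. A symmetric kernel is *admissible* if its entries lie in $[0,4]$ and each row $u$ sums to at most $\kappa\mu_u$.

### 4.3 The Fit Algorithm

Fit finds a kernel $K$ such that $[A-K]$ has small operator norm. It is a Frank–Wolfe method for the Schatten norm $\|[A-K]\|_{2q}$. Sketch estimates the gradient, and Match finds a direction.

**Sketch$(F,K)$.** Each user holds groups $0,\dots,q$ of $\nu^{-3}$ *columns* each. In every column, $y_0(u)$ is $\sqrt p$ times a fresh random sign. Put $\tau=\ell^2/\epsilon_0$. For $j=0,\dots,q-1$:

1. Call a batch $Z_j$. For $v\in Z_j$, let $s_v^2$ be the mean of $y_j(v)^2/\mu_v$ over group $j$. Sort $Z_j$ by decreasing $s_v$.
2. Each user $u$ chooses a prefix of $Z_j$, using noisy counts of her $F$-neighbors in prefixes. If the noisy count for all of $Z_j$ is below $2\tau$, she takes all of it. Otherwise she finds, by binary search, a prefix whose noisy count is at least $2\tau$ and whose predecessor is empty or has noisy count below $2\tau$. Let $t_u$ be the last $s_v$ in her prefix, or $0$ if the prefix is $Z_j$. Let $N_u$ be her $F$-neighbors in $Z_j$ outside the prefix.
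3. In every column of the groups after $j$, she computes
$$y_{j+1}(u)=\frac1{p\sqrt{\mu_u}}\left(\sum_{v\in N_u}\mathrm{clip}\Big(\frac{y_j(v)}{\sqrt{\mu_v}}\Big)+\mathrm{Lap}\Big(\frac{\ell t_u}{\epsilon_0}\Big)-\sum_{v\in Z_j}K(u,v)\frac{y_j(v)}{\sqrt{\mu_v}}\right),$$
where clip truncates to $[-\ell t_u,\ell t_u]$.

The output kernel $\Gamma(u,v)$ is the mean of $y_q(u)y_{q-1}(v)$ over group $q$.

**Match$(g)$,** for a symmetric kernel $g$. For integers $-\ell^2\le i<\ell^2$, let $\mathcal P_i$ be the set of pairs $u\ne v$ with $2^i<g(u,v)\le2^{i+1}$. Do the following for all $i$ in parallel:

1. Each user starts unfrozen, with $a_u=2^{-q}$. Throughout, $K_i(u,v)$ is $\min(a_u,a_v)$ on $\mathcal P_i$ and $0$ elsewhere.
2. Repeat $q$ times: call a batch, and let each unfrozen user estimate her row sum in $K_i$. She freezes if the estimate is at least $2\mu_u$, and otherwise doubles $a_u$.

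Output $K'=4\sum_iK_i$.

**Fit$(F)$.** Start with $K=0$ and $\eta=\beta^3$. Repeat the following $\ell/\eta$ times, and then output $K$:

1. Compute $\Gamma=\mathrm{Sketch}(F,K)$ and $K'=\mathrm{Match}([\Gamma+\Gamma^\top]/2)$.
2. Replace $K$ by $(1-\eta)K+\eta K'$.

### 4.4 The Split Algorithm

Split takes a selected graph $F$ that is bipartite between public left and right sides. It gives labels to some users. The label classes are called *clusters*.

1. Compute $K=\mathrm{Fit}(F)$ and set its entries within each side to zero. Call a batch. Each user estimates her $F$-degree and her row sum in $K$. She is *active* if the estimates differ by at most $\sqrt\beta\mu_u$. Only active users can receive labels.
2. Call a batch of right users, and then a batch of left users. Let $Z$ and $Z'$ be their active members. For $y\in\mathbb R^Z$, put
$$f_u(y)=\min_c\sum_{z\in Z}K(u,z)(y_z-c)^2,\qquad J(y)=\frac1p\sum_{u\in Z'}f_u(y).$$
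Each $f_u$ is the Laplacian form of a weighted clique, so $J$ defines a public weighted graph on $Z$.
3. Starting from $\{Z\}$, apply Cheeger's sweep cut to any part whose induced subgraph in $J$ has $\mu$-weighted spectral gap below $\ell^{-8}$. Call the final parts $Z^1,Z^2,\dots$.
4. A left user $u$ finds the index $i(u)$ that maximizes $K(u,Z^i)=\sum_{z\in Z^i}K(u,z)$. She takes this label if the maximum is at least $\delta p\mu_u$.
5. Call a batch of left users. A right user $w$ computes the degree vector of her $F$-neighbors in this batch, with labels as bins. She takes the label of the largest entry if that entry is at least $2\delta p\mu_w$.

### 4.5 The OnceTree Algorithm

An edge is *pending* if both its ends are silent and it has not been *captured*. Identifiers have $q$ bits. For each stage $d$ and each bit position $b$, do the following:

1. Let $F$ consist of the pending edges whose ends first differ at bit $b$. This bit defines the two sides.
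2. Call a batch. Each user sets $\mu_u=d+2\max(0,\text{estimated }F\text{-degree})$.
3. Give everyone the same label. Repeat $3q$ times: run Split$(F)$, append each user's new label to her old one, and delete from $F$ the edges not inside a cluster. A user who lacks either label is unlabeled.
4. Compute $K=\mathrm{Fit}(F)$. Call a batch, and let each user record an estimate $\hat d_u$ of her $F$-degree.
5. Let $X$ be the set of silent users. The edges of $F^*=F[X]$ are now captured.

After the last stage, all silent users speak in one final batch.

The authority now knows $X$, $\mu$, $K$, $\hat d$ and the clusters for every pair $(d,b)$. For each pair, it finds a graph $H^*$ on $X$ that minimizes
$$\big\|[L_{H^*}-\mathrm{diag}(\hat d)+K]\big\| \tag{2}$$
to within $\beta$, subject to having weights in $[0,1]$ and edges only inside clusters. This is a semidefinite program. The authority outputs the sum $H$ of these graphs and clusters $H$ non-privately.

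## 5 Theoretical Bound on Utility Loss

We state the results and the main steps here. Complete proofs are in Appendix A.

**Theorem 1.** *OnceTree is a polynomial-time, one-message, $\epsilon$-edge LDP protocol. The number of batches, and the number of reals in each message, are $\mathrm{poly}(\log n,1/\gamma)$. For every simple graph $G$, with probability at least $1-n^{-10}$, there is a set $E_0\subseteq E$ with*
$$|E_0|\le\frac{2n}{\epsilon\nu^{10}}=\frac n\epsilon\,\mathrm{poly}(\log n,1/\gamma)$$
*such that, for all $S\subseteq V$,*
$$|\mathrm{cut}_H(S)-\mathrm{cut}_{G-E_0}(S)|\le\gamma\,\mathrm{cut}_G(S).$$

**Theorem 2.** *On the same event, every tree $T$ that is $\alpha$-approximately optimal for $H$ satisfies*
$$\mathcal C_G(T)\le(1+4\gamma)\,\alpha\cdot\mathrm{OPT}+\frac{n^2}\epsilon\,\mathrm{poly}(\log n,1/\gamma).$$

One can take $\alpha=O(\sqrt{\log n})$ in polynomial time [13], or $\alpha=1$ by exhaustive search.

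Both theorems also apply when users arrive in a uniformly random order. Draw the batches on identifiers in advance, and hand out the identifiers in that sequence as users arrive. The relabeled graph is independent of the batches. A user needs only her own identifier and those of earlier speakers.

The additive term in Theorem 2 is nearly optimal. Imola et al. [3] proved the matching lower bound using weighted graphs, and we record a version for simple graphs.

**Proposition 3.** *Let $k=\lceil2/\epsilon\rceil$ divide $n$, with $n\ge2k$. For every $\epsilon$-edge private algorithm, even a centralized one, some simple graph has $\mathrm{OPT}\le nk^2$ and expected output cost $\Omega(n^2k)$. Hence any ratio $o(\epsilon n)$ requires additive error $\Omega(n^2/\epsilon)$.*

The lemmas below assume (1). Each fails with probability at most $\mathrm{poly}(n)e^{-\Omega(\ell)}$.

### 5.1 Utility Loss: Fit

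First, a batch is representative, and the departure of earlier speakers changes little.

**Lemma 4.** *At some moment of stage $d$, fix positive semidefinite matrices $X_v$, indexed by silent users, of dimension at most $2n$ and norm at most $b$. Put $\sigma=\|\sum_vX_v\|+bd$.*

*(a) If these users are eligible for the next batch $Z$, then $\|p^{-1}\sum_{v\in Z}X_v-\sum_vX_v\|\le\nu\sigma$.*

*(b) The sum of $X_v$ over the users who speak in the rest of the stage has norm at most $\nu\sigma$.*

The next lemma is the main step. A large community can have overlap only $n^{-1/2}$ with a random starting vector. The lemma shows that sampling and privacy noise do not destroy such signals.

**Lemma 5.** *Let $K$ be admissible. Let $B=[A-K]$ at the start of Sketch, and suppose $\rho:=\|B\|_{2q}\ge\beta/2$. Then*
$$|\langle\Gamma-B^{2q-1},[D]\rangle|\le\rho^{2q}/8$$
*simultaneously for all matrices $D$ that are supported on the users silent at the end and whose absolute row and column sums at each $u$ are at most $2\kappa\mu_u$.*

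**Lemma 6.** *Match outputs an admissible $K'$. If $g\le2^{\ell^2}$ everywhere, then $\langle g,A-K'\rangle\le n^22^{-\ell^2}$ on the users silent at the end.*

**Lemma 7.** *Fit outputs an admissible $K$ with $\|[A-K]\|\le\beta$.*

### 5.2 Utility Loss: Split

We measure how much a set $S$ divides the clusters by
$$\Phi(S)=\sum_{\text{clusters }C}\min\big(\mu(C\cap S),\mu(C\setminus S)\big).$$

**Lemma 8.** *After Split$(F)$:*

*(a) $\Phi(S)\le\ell^{15}\,\mathrm{cut}_F(S)+\mu(S)/2$ for all $S$, where the right side is evaluated at the start of the call.*

*(b) All but $O(\delta nd)$ edges of $F$ between silent users lie inside clusters.*

Iterating (a) gives $\Phi(S)\le4\ell^{15}\mathrm{cut}_G(S)$. The error of $H^*$ on the cut $S$ is $O(\beta\Phi(S))$, so it is multiplicative. Part (b) halves the bound on pending edges in each stage.

## 6 Application: Community Queries

For a partition $\mathcal Q$ of the users, let $\mathrm{out}_G(\mathcal Q)$ be the weight of the edges joining different parts. This is half the sum of the cuts of the parts. Theorem 1 therefore gives, for all partitions at once,
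$$(1-\gamma)\,\mathrm{out}_G(\mathcal Q)-|E_0|\le\mathrm{out}_H(\mathcal Q)\le(1+\gamma)\,\mathrm{out}_G(\mathcal Q). \tag{3}$$

The recommenders in [1] replace a user's contacts with members of her community. By (3), the provider can estimate how many contacts any choice of communities would miss. It can optimize that choice for any community size without contacting users again or spending more privacy.

## 7 Related Work

The closest work in its goal is PrivaCT [1], which builds on the degree vectors of Qin et al. [8]. Its messages are simultaneous, while ours are sent in adaptive batches. Its objective is defined on degree vectors, while ours is defined on contacts.

The closest guarantees are centralized. Imola et al. [3] obtained additive error $\tilde O(n^{2.5}/\epsilon)$ in polynomial time and $\tilde O(n^2/\epsilon)$ in exponential time. For polynomial-time cut release with multiplicative error, the additive term fell to $n^{5/4+o(1)}$ [6], then to $n^{13/12+o(1)}$ [7], and then to nearly linear [4, 5]. These polynomial-time algorithms need a curator and approximate privacy. Those of [4, 5] handle weighted graphs and have much smaller logarithmic factors than ours.

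Interaction under edge LDP has been studied for core decomposition and subgraph counting [10, 11, 12]. Joseph et al. [9] convert fully interactive protocols into sequential ones by drawing additional i.i.d. users. A fixed network offers no such users.

Several of our ingredients are borrowed. Repeatedly removing well-connected pieces comes from Spielman and Teng [14], and was used for privacy in [6]. Step 3 of Split is recursive spectral partitioning [15]. Jambulapati et al. [16] recover a Laplacian from few exact matrix–vector products using sketched matrix weights, and this inspired Fit. Sketch is a relative of the noisy power method [17]. Solving a problem on sampled vertices and extending the solution appears in [18, 19]. Match uses the folklore doubling algorithm for fractional matching.

## 8 Conclusion & Future Work

One locally private message per user is enough to cluster any simple graph with nearly the accuracy available to a curator. The result is asymptotic. Our unoptimized parameters give the factor $\nu^{-10}=O(\gamma^{-40}\log^{1200}n)$, and we report no experiments. Users must also download the earlier batches. A practical version, and a guarantee for arrival orders that are only partly random, remain to be found.

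## A Appendix: Proofs

Constants in $O(\cdot)$ are absolute, and $C_0$ is large compared with them. If there is no stage, then $H$ is empty and Theorem 1 holds with $E_0=E$. We therefore assume $\nu^{-10}\le n$.

Fit uses $2q\ell/\eta$ batches. A stage thus has $O(\ell^4\beta^{-3})\le1/(2\nu)$ batches. A silent user speaks during the stage with probability at most $p/(2\nu)\le\nu/2$, independently of the other users.

### A.1 Standard Facts

- **Schur test.** If $|D|$ has row sums at most $a\mu_u$ and column sums at most $b\mu_v$, then $\|[D]\|\le\sqrt{ab}$. A nonnegative matrix with all row and column sums at most $a$ has norm at most $a$ on every $\ell_s$, $s\ge1$.
- **Matrix Bernstein [20].** Consider independent, centered, symmetric $m\times m$ matrices of norm at most $b$, whose second moments sum to a matrix of norm at most $v$. Their sum has norm $O(\sqrt{v\ell}+b\ell)$, except with probability $2me^{-\ell}$.
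- **Schatten norms.** They satisfy Hölder's inequality. They do not increase on passing to a submatrix or to the diagonal.
- **Smoothness [21].** For $s\ge2$, we have $\|B+D\|_s^2+\|B-D\|_s^2\le2\|B\|_s^2+2(s-1)\|D\|_s^2$. This bounds the second derivative of the squared norm. Hence, for symmetric matrices with $\rho=\|B\|_{2q}>0$,
$$\|B+D\|_{2q}^2\le\rho^2+2\rho^{2-2q}\langle B^{2q-1},D\rangle+2q\|D\|_{2q}^2. \tag{4}$$
- **Cheeger's inequality.** The $\mu$-weighted spectral gap of a graph is the minimum $\lambda$ of $y^\top Ly/\min_c\sum_z\mu_z(y_z-c)^2$ over nonconstant $y$. If all degrees are at most $3\mu_z$, a sweep finds a cut of weight at most $\sqrt{6\lambda}$ times the $\mu$-weight of its lighter side.

### A.2 Proof of Lemma 4

For (a), the centered terms have norm at most $b/p$ and total variance at most $b\|\sum X_v\|/p$. Bernstein's inequality gives deviation $O(\sqrt{\ell/(pd)})\,\sigma$. This is at most $\nu\sigma$, since $pd\ge\nu^{-3}$.

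For (b), the mean has norm at most $\nu\sigma/2$, and the deviation is $O(\sqrt{\ell/d})\,\sigma\le\nu\sigma/2$. ∎

We may also assume that every $\mathrm{Lap}(1/\epsilon_0)$ variable has magnitude at most $\ell/\epsilon_0\le\nu pd$. Consequently, every estimate of a neighbor count, or of a row sum with entries in $[0,4]$, has error $O(\nu)(\text{true value}+d)$.

### A.3 Proof of Lemma 5

Index all rows by the users silent at the start of Sketch. For the analysis, let those who speak continue to compute. They are never sampled again, so this affects nobody else. The matrix $|A-K|$ has entries at most $4$ and row sums at most $2\kappa\mu_u$. Thus $\|B\|\le2\kappa$ and $\rho\le4\kappa$.

**Step 1: the process is linear.** Each count noise is at most $\tau/2$. So each prefix contains at most $3\tau$ of its user's $F$-neighbors, and at least $\tau$ of them if $t_u>0$.

Consider the process without clipping. Condition on the batches, the search noises, and the groups before $j$. This fixes the prefixes and thresholds of all steps before $j$. The columns of groups $j,\dots,q$ are then independent copies of
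$$y_j=Y_j\omega ,$$
where $Y_j$ is a fixed matrix and $\omega$ consists of independent signs and Laplace variables of unit variance. Let $\sigma_j(v)$ be the norm of row $v$ of $Y_j$.

Each coordinate of $\omega$ has moment generating function at most $2^{t^2}$ for $|t|\le1$. Therefore $\Pr[|y_j(v)|>t\sigma_j(v)]\le4e^{-t}$ for all $t>0$, and we may assume $|y_j(v)|\le\ell\sigma_j(v)/2$ throughout. Truncate at this level and apply Hoeffding's inequality to the $\nu^{-3}$ columns of a group. The relative bias from truncation is $e^{-\Omega(\ell)}\le\nu/2$. We obtain
$$\tfrac12\sigma_j(v)^2\le\mu_vs_v^2\le2\sigma_j(v)^2,\qquad |\Gamma(u,v)-(Y_qY_{q-1}^\top)(u,v)|\le\nu\,\sigma_q(u)\sigma_{q-1}(v). \tag{5}$$
For $v\in N_u$, it follows that $|y_j(v)|/\sqrt{\mu_v}\le\ell s_v\le\ell t_u$. Clipping is therefore inactive, and the two processes agree.

Let $P_j=p^{-1/2}\mathrm{diag}(\mathbf 1_{Z_j})$ and $\tilde Y_j=P_jY_j$. We pad matrices with zero columns where needed. Then $\tilde Y_0=\mathrm{diag}(\mathbf 1_{Z_0})$ and
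$$Y_{j+1}=BP_j\tilde Y_j+R_j,\qquad R_j=-[A_j]P_j\tilde Y_j+\Xi_j. \tag{6}$$
Row $u$ of $A_j$ marks the $F$-neighbors in $u$'s prefix. The matrix $\Xi_j$ is a diagonal block in fresh columns, holding the standard deviations of the new noise.

**Step 2: the privacy errors are small.** We claim that, for $2\le s\le\infty$,
$$\|R_j\|_s\le\nu\|\tilde Y_j\|_s,\qquad \|P_{j+1}R_j\|_s\le\nu\|\tilde Y_j\|_s, \tag{7}$$
where the second bound is for $j<q-1$.

By Lemma 4(a), each $u$ has at most $2p\mu_u$ $F$-neighbors in each batch. The matrix $A_j$ has row sums at most $3\tau\mu_u/d$ and column sums at most $\mu_v$. If only the rows in $Z_{j+1}$ are kept, its column sums are at most $2p\mu_v$. By the Schur test, both $[A_j]P_j$ and $P_{j+1}[A_j]P_j$ have norm at most $\sqrt{6\tau/(pd)}\le\nu/2$.

For the noise, let $x$ be the diagonal of $\tilde Y_j\tilde Y_j^\top$, so that $x_v=\sigma_j(v)^2/p$ on $Z_j$. The choice of prefix and (5) give
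$$\tau t_u^2\le\sum_{v\in Z_j}A(u,v)s_v^2\le2p\sum_{v\in Z_j}A(u,v)\frac{x_v}{\mu_v}.$$
The noise variance at $u$ is therefore
$$\frac{2\ell^2t_u^2}{\epsilon_0^2p^2\mu_u}\le\frac4{\epsilon_0p}(Qx)_u,\qquad\text{where } Q(u,v)=\frac{A(u,v)\mathbf 1_{Z_j}(v)}{\mu_u\mu_v}.$$
Both $Q$ and $P_{j+1}^2Q$ have all row and column sums at most $2/d$. Also $\|x\|_{s/2}\le\|\tilde Y_j\|_s^2$. Hence $\|\Xi_j\|_s^2$ and $\|P_{j+1}\Xi_j\|_s^2$ are at most
$$\frac8{\epsilon_0pd}\|\tilde Y_j\|_s^2=8\nu^3\|\tilde Y_j\|_s^2 .$$
This proves (7).

**Step 3: the sampling errors are small.** Let $N$ be the block matrix $(B\;\;BP_{j-1})$, or just $B$ when $j=0$. We claim that
$$\|N^\top(P_j^2-I)N\|=O(\nu\kappa^2). \tag{8}$$

By Lemma 4(a), the columns of $|A-K|$ in any one batch have row sums $O(p\kappa\mu_u)$. So $B$ and every $BP_i$ have norm $O(\kappa)$ and squared row norms $O(\kappa/d)$. Apply Lemma 4(a) to the outer products of the rows of $N$ that belong to users silent just before $Z_j$. The resulting error is $O(\nu\kappa^2)$.

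The remaining rows belong to users who have already spoken. By Lemma 4(b), those rows of $|A-K|$ have column sums $O(\nu\kappa\mu_v)$. By the Schur test, those rows of $N$ form a matrix of squared norm $O(\nu\kappa^2)$. This proves (8).

**Step 4: accumulating the errors.** Write $|M|_j=\|M\|_{2q/j}$, where $|M|_0$ is the operator norm. Hölder's inequality reads $|MM'|_{i+j}\le|M|_i|M'|_j$. All ranks are at most $n\le2^q$, so also $|M|_{j+1}\le2|M|_j$.

Applying (8) to the Gram matrices gives
$$\|BP_j\|_{2q}^2\le\rho^2+O(\nu\kappa^2),\qquad \|P_{j+1}BP_j\|_{2q}^2\le\|BP_j\|_{2q}^2+O(\nu\kappa^2).$$
Together with (6), (7) and $\rho\ge\beta/2$, this shows $|\tilde Y_{j+1}|_{j+1}\le(1+\frac1{2q})\rho\,|\tilde Y_j|_j$. Hence $|\tilde Y_j|_j\le2\rho^j$ for $j<q$.

For $1\le j<q$, substituting (6) into itself gives
$$Y_{j+1}-BY_j=B(P_j^2-I)BP_{j-1}\tilde Y_{j-1}+(BP_j)(P_jR_{j-1})-BR_{j-1}+R_j .$$
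By (7) and (8), the right side has $|\cdot|_{j+1}$ norm $O(\nu\kappa^2\rho^{j-1})$. Since $Y_1=BP_0+R_0$, telescoping yields
$$|Y_k-B^kP_0|_k=O(q\nu\kappa^2\rho^{k-2}),\qquad |Y_k|_k=O(\rho^k)\qquad(1\le k\le q).$$
Moreover,
$$B^qP_0^2B^{q-1}-B^{2q-1}=B^{q-1}\cdot B(P_0^2-I)B\cdot B^{q-2},$$
and (8) bounds the middle factor. It follows that $Y_qY_{q-1}^\top-B^{2q-1}$ has trace norm $O(q\nu\kappa^2\rho^{2q-3})$.

Finally, both $[D]$ and its entrywise absolute value have norm at most $2\kappa$. Using (5),
$$|\langle\Gamma-B^{2q-1},[D]\rangle|\le2\kappa\nu\,|Y_q|_q\,|Y_{q-1}|_q+O(q\nu\kappa^3\rho^{2q-3})=O(q\nu\kappa^3\rho^{2q-3}).$$
This is at most $\rho^{2q}/8$, because $q\nu\kappa^3\le\ell^{-20}\beta^3$. ∎

### A.4 Proof of Lemma 6

Fix $i$. Row sums of $K_i$ start at no more than $1$. A user who doubles had row sum at most $3\mu_u$, so she has at most $6\mu_u$ afterwards. Once a user freezes, the entries of her row no longer change. Thus $K'$ has entries at most $4$ and row sums at most $48\ell^2\mu_u\le\kappa\mu_u$.

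A user who freezes had row sum at least $1.5\mu_u$ just before that batch. By Lemma 4(b), she still has row sum at least $\mu_u\ge\deg_Fu$ at the end. So the edges of $F$ with a frozen end number at most twice the $K_i$-weight of the pairs with a frozen end. Every pair in $\mathcal P_i$ with no frozen end has weight $1$.

Hence $|F\cap\mathcal P_i|$ is at most twice the total weight of $K_i$. Since $g$ varies by a factor of at most $2$ on $\mathcal P_i$, this class contributes at most $0$ to $\langle g,A-K'\rangle$. Each pair outside all classes contributes at most $2^{-\ell^2}$. ∎

### A.5 Proof of Lemma 7

Convex combinations and restrictions preserve admissibility. Consider one iteration, with $B$ and $\rho$ as in Lemma 5. Let $B'$ be $[A-K']$ on the users silent at the end, padded with zeros. Then $\|B'\|_{2q}\le4\kappa$. The new residual is a principal submatrix of $B+\eta(B'-B)$. Denote its Schatten $2q$-norm by $\rho'$.

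If $\rho<\beta/2$, then $\rho'\le\rho+4\kappa\eta\le\beta$.

Now suppose $\rho\ge\beta/2$, and let $g=[\Gamma+\Gamma^\top]/2$. Lemma 5, applied to single entries, gives $|g|\le\rho^{2q-1}+\rho^{2q}\le2^{\ell^2}$. Lemma 6 then gives
$$\langle\Gamma,B'\rangle=\langle g,A-K'\rangle\le n^22^{-\ell^2}\le\rho^{2q}/8 .$$
Both estimates use $1/n\le\rho\le n$. By Lemma 5 again, $\langle B^{2q-1},B'\rangle\le\rho^{2q}/4$. Inequality (4) now gives
$$\rho'^2\le\rho^2-\tfrac32\eta\rho^2+128q\eta^2\kappa^2\le(1-\eta)\rho^2 .$$

Initially $\rho\le2$. So $\rho$ falls to at most $\beta$ within $\ell/\eta$ iterations, and stays there. The operator norm is at most $\rho$. ∎

### A.6 Proof of Lemma 8

**Active users.** Let $V_1$ be the set of users silent after Fit. Zeroing the entries within each side preserves $\|[A-K]\|\le\beta$. Thus, for subsets of $V_1$,
$$|A(S,S')-K(S,S')|\le\beta\sqrt{\mu(S)\mu(S')}. \tag{9}$$

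Let $e_u=A(u,V_1)-K(u,V_1)$. Applying $[A-K]$ to the vector $\sqrt\mu$ gives $\sum_ue_u^2/\mu_u\le\beta^2\mu(V_1)$. A user who fails the test in step 1 has $|e_u|\ge\sqrt\beta\mu_u/2$. Such users have total weight $O(\beta nd)$, so they touch $O(\beta nd)$ edges. An active user has $|e_u|\le2\sqrt\beta\mu_u$, and hence row sum at most $2\mu_u$ in $K$.

Let $U$ and $W$ be the active left and right users who are silent after step 1. We may assume $S\subseteq V_1$. Put $S'=S\cap(U\cup W)$. The $K$-weight cut by $S$ within $U\cup W$ is at most $K(S',V_1)-K(S',S)$. By (9) and the bound on $e_u$, this is at most
$$\mathrm{cut}_F(S)+3\sqrt\beta\mu(S). \tag{10}$$

**The two samples.** Write $\|x\|_\mu^2=\sum_v\mu_vx_v^2$. For $w\in W$ and $x\in\mathbb R^U$, define
$$h_w(x)=\min_c\Big\{\sum_{u\in U}K(u,w)(x_u-c)^2+\nu\mu_wc^2\Big\}.$$
The $f_u$ and $h_w$ are positive semidefinite quadratic forms. Taking $c=0$ shows that each is at most $(4/d)\|\cdot\|_\mu^2$, and that each family sums to at most $2\|\cdot\|_\mu^2$. Lemma 4(a), applied first to $Z$ and then to $Z'$, gives for all $x$ and $y$
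$$\Big|\frac1p\sum_{z\in Z}h_z(x)-\sum_{w\in W}h_w(x)\Big|\le6\nu\|x\|_\mu^2,\qquad\Big|J(y)-\sum_{u\in U}f_u(y)\Big|\le6\nu\|y\|_\mu^2. \tag{11}$$
It also gives $\mu(Z)=O(pnd)$, and $K(u,W)\le K(u,Z)/p+6\nu\mu_u$ for $u\in U$.

By (11), the degrees of $J$ are at most $3\mu_z$. Charge each sweep cut to its lighter side. A vertex is charged $O(\log n)$ times, so
$$\sum_iJ(\mathbf 1_{Z^i})=O(\ell^{-3})\,\mu(Z)=O(\delta pnd). \tag{12}$$
By the stopping rule, for every $y$ there are numbers $c_i$ with
$$\sum_i\sum_{z\in Z^i}\mu_z(y_z-c_i)^2\le\ell^8J(y). \tag{13}$$

**Part (a).** Let $x=\mathbf 1_S$ and $\mathcal E=\mathrm{cut}_F(S)+4\sqrt\beta\mu(S)$. Let $y_z$ be the minimizer in $h_z(x)$. Take $c=x_w$ in each $h_w$, and use (10) and (11). This gives
$$\sum_{u\in U,\,z\in Z}K(u,z)(x_u-y_z)^2+\nu\|y\|_\mu^2=\sum_{z\in Z}h_z(x)\le p\mathcal E .$$
Taking $c=x_u$ in each $f_u$ and using (11) now gives $J(y)\le6p\mathcal E$. Choose the $c_i$ as in (13).

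A left user $u$ with label $i$ satisfies
$$\delta p\mu_u(x_u-c_i)^2\le2\sum_{z\in Z^i}K(u,z)\big((x_u-y_z)^2+(y_z-c_i)^2\big).$$
Let $\Sigma_L$ be the sum of $\mu_u(x_u-c_{\mathrm{label}(u)})^2$ over labeled left users. Summing the last display gives $\delta p\,\Sigma_L\le2p\mathcal E+24\ell^8p\mathcal E$. Hence $\Sigma_L=O(\ell^{11})\mathcal E$.

A labeled right user $w$ has at least $\delta\mu_w$ $F$-neighbors with her label. The same argument, over these edges, bounds the corresponding sum for right users by $\delta\Sigma_R\le2\,\mathrm{cut}_F(S)+2\Sigma_L$.

Every $c_i$ is at distance at least $1/2$ from one of $0$ and $1$. Therefore $\Phi(S)\le4(\Sigma_L+\Sigma_R)=O(\ell^{14})\mathcal E$. Since $\sqrt\beta\le\ell^{-15}$, part (a) follows.

**Part (b).** Consider nonnegative weights $k$, of total $|k|$, on a set partitioned into parts $X^i$. Define $\mathrm{miss}(k)=|k|-\max_ik(X^i)$. For $k\ne0$,
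$$\sum_i\min_c\sum_vk(v)\big(\mathbf 1_{X^i}(v)-c\big)^2=|k|-\frac{\sum_ik(X^i)^2}{|k|}\ge\mathrm{miss}(k). \tag{14}$$

Let $U^i=\{u\in U:i(u)=i\}$. Let $m$ be the $K$-weight of the pairs in $U\times Z$ whose indices differ. By (14), (11) and (12),
$$m\le\sum_i\sum_{u\in U}f_u(\mathbf 1_{Z^i})=O(\delta pnd).$$
Next apply (14) to the partition $\{U^i\}$. Use (11), and take $c=\mathbf 1_{Z^i}(z)$ in $h_z(\mathbf 1_{U^i})$. We get
$$\sum_{w\in W}\mathrm{miss}(K(\cdot,w))\le\sum_i\sum_{w\in W}h_w(\mathbf 1_{U^i})\le\frac{2m+\nu\mu(Z)}p+6\nu\mu(U)=O(\delta nd).$$

Assign each $w\in W$ the index $i$ that maximizes $K(U^i,w)$. The pairs in $U\times W$ with different indices then have $K$-weight $O(\delta nd)$. Apply (9) to $U\times W$ and to each block of equal indices. It follows that only $O(\delta nd)$ edges of $F$ join different indices.

Let $U'\subseteq U$ be the left users who take no label. Then $K(U',Z)\le\delta p\mu(U)+m$. So $K(U',W)=O(\delta nd)$, and by (9) the same bound holds for $A(U',W)$.

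Finally, the estimated counts in step 5 have error $O(\nu\mu_w)$. So the actual decision of a silent right user $w$ loses at most $3\delta\mu_w$ more edges than taking her assigned index as a label would. Here we count edges to left users silent just before that step. Adding all these losses, and the edges at inactive users, proves (b). ∎

### A.7 Proof of Theorem 1

**Privacy and resources.** The schedule does not depend on $G$. There are at most $q$ stages, and each batch is followed by $O(\ell\nu^{-3})$ queries per user. A user therefore makes $O(\ell^2\nu^{-4})\le\nu^{-5}$ queries.

For any board and any earlier answers, each query is an $\epsilon_0$-private Laplace mechanism. By adaptive composition, the entire record is $\epsilon$-private. This argument uses no accuracy event. Records have $\mathrm{poly}(\ell/\gamma)$ entries, and every computation takes polynomial time.

For accuracy, we take a union bound over the polynomially many events used in the proofs. For large $C_0$, they all hold with probability at least $1-n^{-10}$.

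**Pending edges.** Whether an edge between silent users was captured depends only on their identifiers and recorded labels. So every $F$ in the protocol is a selected graph.

We claim that at most $nd$ edges are pending when stage $d$ begins. This is clear for $d=n$. Given the claim, step 2 of OnceTree yields $\max(d,\deg_Fu)\le\mu_u\le3(\deg_Fu+d)$, which implies (1). The stage calls Split $3q^2$ times. By Lemma 8(b), it leaves $O(q^2\delta nd)\le nd/2$ edges pending. This proves the claim.

**Uncaptured edges.** Let $E_0$ be the set of edges that are never captured. At most $n\nu^{-10}/\epsilon$ of them are pending after the last stage. Every other edge of $E_0$ was pending at the start of a stage in which one of its ends spoke.

Fix a stage, and sum the initial pending degrees of the users who speak in it. The terms are independent and at most $n$. The mean is at most $2nd\cdot p/(2\nu)=n\nu^{-9}/\epsilon$. By a Chernoff bound, the sum is $O(n\nu^{-9}/\epsilon)$. Adding over the stages gives $|E_0|\le2n\nu^{-10}/\epsilon$.

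**Captured edges.** Fix $(d,b)$ and a set $S$. Before a call to Split, form $S'$ by taking the lighter of $C\cap S$ and $C\setminus S$ from each current cluster $C$. Then $\mu(S')=\Phi_{\rm old}(S)$. All edges of $F$ lie inside clusters, so $\mathrm{cut}_F(S')=\mathrm{cut}_F(S)\le\mathrm{cut}_G(S)$.

The new clusters refine the old ones, so $\Phi_{\rm new}(S)=\Phi_{\rm new}(S')$. They also refine the clusters returned by Split. Neither refinement nor the removal of users increases $\Phi$. Lemma 8(a) therefore gives
$$\Phi_{\rm new}(S)\le\ell^{15}\mathrm{cut}_G(S)+\Phi_{\rm old}(S)/2 .$$
Initially $\Phi(S)\le9n^2$. After $3q$ calls, $\Phi(S)\le2\ell^{15}\mathrm{cut}_G(S)+1/2$. Since $\Phi(S)$ is either $0$ or at least $1$,
$$\Phi(S)\le4\ell^{15}\mathrm{cut}_G(S).$$

By both parts of Lemma 4, $|\hat d_u-\deg_{F^*}u|=O(\nu\mu_u)$. Together with Lemma 7, this shows that $F^*$ has value at most $2\beta$ in (2). Hence $\|[L_{H^*}-L_{F^*}]\|\le5\beta$.

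Both graphs have edges only inside the final clusters. Form $S'$ from these clusters as above. Then
$$|\mathrm{cut}_{H^*}(S)-\mathrm{cut}_{F^*}(S)|=\big|\mathbf 1_{S'}^\top(L_{H^*}-L_{F^*})\mathbf 1_{S'}\big|\le5\beta\Phi(S)\le20\gamma\ell^{-15}\mathrm{cut}_G(S).$$
There are at most $q^2$ graphs $F^*$, and they partition $E\setminus E_0$. Summing over them proves the theorem. ∎

### A.8 Proof of Theorem 2

For $1\le s<n$, let $\mathcal Q_s$ be the partition of $V$ into the maximal subtrees of $T$ with at most $s$ leaves. Put $\mathcal Q_0=\mathcal Q_1$. An edge $uv$ joins different parts of $\mathcal Q_s$ exactly when $T[u\vee v]$ has more than $s$ leaves. Thus
$$\mathcal C_G(T)=\sum_{s=0}^{n-1}\mathrm{out}_G(\mathcal Q_s),$$
and likewise for $H$. By (3), every tree satisfies
$$(1-\gamma)\,\mathcal C_G(T)-n|E_0|\le\mathcal C_H(T)\le(1+\gamma)\,\mathcal C_G(T).$$
Apply the left inequality to the output tree, and the right inequality to an optimal tree for $G$. The theorem follows from $(1+\gamma)/(1-\gamma)\le1+4\gamma$. ∎

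### A.9 Proof of Proposition 3

Partition the users uniformly at random into cliques of size $k$. Then $\mathrm{OPT}\le nk^2$. Call a pair $u,v$ *far* if $T[u\vee v]$ has more than $n/2$ leaves. Each user is far from at least $n/2$ others, so every tree has at least $n^2/4$ far pairs.

Condition on $u$ and $v$ sharing a clique, and swap $v$ with a uniformly random user outside it. The result is uniform among the partitions that separate $u$ and $v$. At most $4k$ edges change, and $4k\epsilon\le12$. By group privacy,
$$\Pr[u,v\text{ far}\mid uv\in E]\ge e^{-12}\Pr[u,v\text{ far}].$$
The expected cost is therefore at least
$$\frac n2\cdot\frac{k-1}{n-1}\cdot e^{-12}\cdot\frac{n^2}4=\Omega(n^2k).$$
Some partition attains at least this average. ∎
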